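\documentclass[twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\altqed}{\hfill{\small $\blacksquare$}}
\newenvironment{remark}{\medskip\noindent\textbf{Remark~}}{\altqed\medskip}
\newenvironment{example}{\medskip\noindent\textbf{Example~}}{\altqed\medskip}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\SWAP}{\operatorname{SWAP}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ox}{\otimes}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
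\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\thr}{\frac{1}{\sqrt2}}
\newcommand{\Qss}{Q_{\rm ss}}

\begin{document}

\title{A reverse Shannon theorem with symmetric\\ side channels, and its pretty strong converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many noiseless qubits are needed to simulate a finite-dimensional memoryless quantum channel when forward symmetric side channels, which have zero quantum capacity, are free. The optimal rate is the infimum of the quantum capacities of the degradable extensions, of any finite dimension, of a single copy of the channel. This quantity is additive, and it vanishes only for anti-degradable channels. The rate is the same for all errors $0<\epsilon<\thr$ in purified distance, and it is zero from $\thr$ on.
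\par
It follows that, with such side channels, degradable channels of positive capacity are reversibly interconvertible. For channels with a qubit input, we show that the simulation cost equals the side-channel-assisted capacity only if the channel is degradable or anti-degradable. In particular, degradable extensions of any number of copies stay bounded away from the quantum capacity of the qubit depolarizing channel, for each Pauli error probability $0<p<\frac14$.
\end{abstract}

\section{Introduction}
Shannon's coding theorem turns a noisy channel into a noiseless one. A reverse Shannon theorem goes the other way, and when the two rates agree, one number describes the channel as a resource. This happens for classical channels with free shared randomness~\cite{BSST}. It also happens for quantum channels with free entanglement~\cite{QRST,BCR}, where the number is the entanglement-assisted quantum capacity $Q_E$. If only classical communication is free, the simulation rate is the entanglement cost $E_C$~\cite{BBCW}, which is given by a regularized formula.

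Morgan and Winter~\cite{MW} pointed out that both rates exceed the quantum capacity $Q$ already for the qubit dephasing channel. To obtain their ``pretty strong'' converse for degradable channels, valid for errors below $\thr$, they therefore used a structural fact instead of a simulation: inside every degradable channel sits a \emph{symmetric} channel, one that treats receiver and environment alike. The strong converse they sought has since been proved, for degradable channels in~\cite{Kondra} and for all finite-dimensional channels in~\cite{CT,BT}. These proofs do not proceed by simulation either.

Here we ask whether symmetric channels are the missing free resource, and what an arbitrary channel costs once they are free. Symmetric side channels were introduced by Smith, Smolin and Winter~\cite{SSW}, who showed that the capacity $\Qss$ assisted by them is additive. Brand\~ao and Oppenheim~\cite{BO} proposed them as the quantum form of public communication. To our knowledge, the reverse problem has not been treated.

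Our main result is that the simulation cost of every finite-dimensional channel $\cN$ is
\begin{equation}
 \label{eq:Gamma}
 \Gamma(\cN):=\inf\{Q(\cT):\ \cT\text{ degradable},\ \cN=\cD\circ\cT\},
\end{equation}
where $\cD$ is any channel. This holds at every fixed error $0<\epsilon<\thr$, and the threshold cannot be raised unless $\Gamma(\cN)=0$. The right hand side of Eq.~(\ref{eq:Gamma}) is the best \emph{degradable extension} bound of Smith and Smolin~\cite{SS}, a standard source of upper bounds on quantum and private capacities (see e.g.~\cite{FKG,Mele,Lin}). Thus this bound is the exact rate of a communication task. Like the formula for $\Qss$, it involves one copy of the channel but an auxiliary system of unbounded dimension, and we do not claim that it is computable.

Section~\ref{sec:def} defines the task. In Section~\ref{sec:ext} we prove that $\Gamma$ is additive and faithful (Theorem~\ref{thm:add}). Section~\ref{sec:main} states the reverse Shannon theorem (Theorem~\ref{thm:main}), together with its analogue for states, and gives the direct part. The converse, which is the hardest step, occupies Section~\ref{sec:converse}. In Section~\ref{sec:qubit} we decide which channels with a qubit input are reversible (Theorem~\ref{thm:qubit}). Section~\ref{sec:conclusion} lists open problems, and the appendix proves the auxiliary lemmas.

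\section{Simulation with symmetric side channels}
\label{sec:def}
All systems are finite dimensional, $\log$ is binary, and $\|\cdot\|$ denotes the operator or vector norm. Superscripts denote marginals, also for unnormalized vectors: $\theta^X$ is a partial trace of $\ket\theta\!\bra\theta$. Identity factors are often omitted. As in~\cite{MW}, we use the fidelity $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ and the purified distance $P=\sqrt{1-F^2}$, which satisfies
\begin{equation}
 \label{eq:PD}
 \tfrac12\|\rho-\sigma\|_1\le P(\rho,\sigma)\le\sqrt{\|\rho-\sigma\|_1}.
\end{equation}
For two channels, $P$ is maximized over all inputs, including those entangled with a reference.

We need two entropy inequalities that do not depend on the dimension of the conditioning system. If $\|\omega-\omega'\|_1\le\delta$ for states on $RE$, then~\cite{AFW}
\begin{equation}
 \label{eq:AFW}
 |S(R|E)_\omega-S(R|E)_{\omega'}|\le\delta\log|R|+2\sqrt\delta .
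\end{equation}
For every state $\omega^{RGE}$ there is a channel $\cR$ from $E$ to $GE$ such that~\cite{FR}
\begin{equation}
 \label{eq:FR}
 F\bigl(\omega^{RGE},\cR(\omega^{RE})\bigr)\ge 2^{-\frac12 I(R:G|E)}.
\end{equation}

Let $\cN$ have Stinespring isometry $A\hookrightarrow BC$ and complementary channel $\cN^c$ with output $C$. An input $\rho$ with purification $\phi^{RA}$, where $|R|=|A|$, produces a pure state $\psi^{RBC}$. Its coherent information is $I_c(\rho,\cN)=S(B)-S(C)$. The channel is \emph{degradable} if $\cN^c$ is a post-processing of $\cN$, and \emph{anti-degradable} if $\cN$ is a post-processing of $\cN^c$. For degradable channels $Q=\max_\rho I_c$, and $Q$ is additive on their tensor products~\cite{DS}.

The \emph{symmetric side channel} $\cS_E$ has input space $\Sym^2(E)\subset E\ox E'$ and traces out $E$.

\begin{definition}
A \emph{simulation of size $K$} is a channel $\cD\circ(\id_F\ox\cS_E)\circ\cE$, where $\cE$ and $\cD$ are channels, $|F|=K$, and $E$ is arbitrary. We write $K(n,\epsilon|\cN)$ for the least size of a simulation within purified distance $\epsilon$ of $\cN^{\ox n}$.

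Similarly, a \emph{preparation of size $K$} applies $\cD\circ(\id_F\ox\cS_E)$ to a state on $R^n\ox F\ox\Sym^2(E)$, of which the sender keeps $R^n$. We write $K(n,\epsilon|\psi)$ for the least size of a preparation within $\epsilon$ of $(\psi^{RB})^{\ox n}$.
\end{definition}

Several side channels count as one, since $\Sym^2(E_1)\ox\Sym^2(E_2)\subset\Sym^2(E_1E_2)$. Forward classical communication is free, via $\ket x\mapsto\ket x\ket x$, so by teleportation one may count ebits instead of qubits. No backward communication is allowed.

For a state we always take $R$ to be the support of $\psi^R$. Then $\psi^{RB}=\cN(\phi)$ for some channel $\cN$ and some input $\rho>0$, and
\begin{equation}
 \label{eq:statechannel}
 K(n,\epsilon|\psi)\le K(n,\epsilon|\cN)\le|R|^n .
\end{equation}

The following construction is used throughout (cf.~\cite{SS,MW}). Given an isometry $V:A\hookrightarrow FE_0E_1$, put $E=E'=E_0\oplus E_1$ and regard $E_0\ox E_1$ as a subspace of $E\ox E'$. The \emph{symmetrization}
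\[
 \widehat V:=\tfrac{1}{\sqrt2}(\one+\SWAP_{EE'})V
\]
is an isometry into $F\ox\Sym^2(E)$. If $\omega=V\phi$, the marginal of $\widehat V\phi$ on $RFE'$ is
\begin{equation}
 \label{eq:symm}
 \tfrac12\,\omega^{RFE_0}\oplus\tfrac12\,\omega^{RFE_1}.
\end{equation}

\begin{example}
\emph{(Anti-degradable channels).} Symmetrize the isometry $A\hookrightarrow BC$, with trivial $F$. The receiver obtains $B$ or $C$, and knows which. If $\cN$ is anti-degradable he can produce its output in both cases, so $\cN$ has an exact simulation of size $1$~\cite{SS,BO}.
\end{example}

\begin{example}
\emph{(Large errors).} The 50\% erasure channel is anti-degradable. Send all of $A^n$ through it, and let the receiver apply $\cN^{\ox n}$ if the input arrives. The output dominates half the ideal output, so the fidelity is at least $\thr$. Hence $K(n,\epsilon|\cN)=1$ for $\epsilon\ge\thr$.
\end{example}

Anything the sender discards can instead be sent through a 50\% erasure channel and ignored by the receiver. We may therefore assume that a preparation starts from a pure state.

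\section{Degradable extensions}
\label{sec:ext}
We start from the structure found in~\cite[Lemmas 1 and 17]{MW}. Say that $\cT$ is in \emph{normal form} if $\cT(\rho)=\tr_E V\rho V^\dagger$ for an isometry $V:A\hookrightarrow F\ox\Sym^2(E)$. Such a channel is degraded by discarding $F$. By purity and symmetry of $V\phi$,
\begin{equation}
 \label{eq:Ic}
 I_c(\rho,\cT)=S(F|E')=S(R|E)\ge0 ,
\end{equation}
where the inequality is weak monotonicity, $S(R|E)+S(R|E')\ge0$.

Every degradable $\cT$ can be replaced by one in normal form. Indeed, follow its Stinespring isometry by that of the degrading map, to get $A\hookrightarrow FE_0E_1$ with both $E_0$ and $E_1$ carrying $\cT^c$. The channels to $FE_0$ and to $FE_1$ are then complementary to $\cT^c$. By Eq.~(\ref{eq:symm}), the symmetrized channel and $\cT$ are post-processings of each other.

We now describe extensions from the side of the environment.

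\begin{definition}
For a pure state $\psi^{RBC}$, a \emph{shadow} of $\psi$ is a state $\sigma^{RE}$ obtained from $\psi^{RC}$ by a channel acting on $C$. Let
\[
 \Gamma(R:B)_\psi:=\inf\ \tfrac12\bigl[S(R|E)_\omega+S(R|E')_\omega\bigr],
\]
the infimum being over all states $\omega^{REE'}$ such that both $\omega^{RE}$ and $\omega^{RE'}$ are shadows of $\psi$.
\end{definition}

This depends only on $\psi^{RB}$. By the uniqueness of purifications, for any pure state $\omega^{RFEE'}$,
\begin{equation}
 \label{eq:dual}
 \omega^{RE}\text{ is a shadow}\iff\exists\,\cD:\ \cD(\omega^{RFE'})=\psi^{RB},
\end{equation}
where $\cD$ is a channel from $FE'$ to $B$.

\begin{lemma}
\label{lem:var}
For an input $\rho>0$ of $\cN$, we have $\Gamma(R:B)_\psi=\inf_\cT I_c(\rho,\cT)$, where $\cT$ ranges over the degradable extensions in Eq.~(\ref{eq:Gamma}). Moreover,
\[
 \Gamma(\cN)=\sup_{\rho>0}\Gamma(R:B)_\psi .
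\]
\end{lemma}
\begin{IEEEproof}
For an extension in normal form, both marginals of $V\phi$ are shadows, by Eq.~(\ref{eq:dual}) and symmetry. With Eq.~(\ref{eq:Ic}) this gives ``$\le$'' in the first claim.

Conversely, purify an admissible $\omega$ by a system $F$. As $\omega^R=\phi^R>0$, the purification is $V\phi$ for an isometry $V$. By Eq.~(\ref{eq:dual}), $\psi^{RB}$ can be obtained from $FE'$ and also from $FE$. A channel is determined by its action on $\phi$, so $\widehat V$ defines a degradable extension of $\cN$. Its coherent information is $\frac12[S(R|E)_\omega+S(R|E')_\omega]$.

The functions $\rho\mapsto I_c(\rho,\cT)$ are continuous and concave by Eq.~(\ref{eq:Ic}). They form a convex set, since flagged mixtures of degradable extensions are degradable extensions~\cite{SS}. The minimax theorem gives $\Gamma(\cN)=\max_\rho\inf_\cT I_c(\rho,\cT)$. The inner infimum is concave and non-negative, so its maximum equals its supremum over $\rho>0$.
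\end{IEEEproof}

\begin{theorem}
\label{thm:add}
For every state on $R_1R_2B_1B_2$,
\begin{equation}
 \label{eq:super}
 \Gamma(R_1R_2:B_1B_2)\ge\Gamma(R_1:B_1)+\Gamma(R_2:B_2).
\end{equation}
For any two channels, $\Gamma(\cN_1\ox\cN_2)=\Gamma(\cN_1)+\Gamma(\cN_2)$. Furthermore, $\Gamma(\cN)=0$ if and only if $\cN$ is anti-degradable.
\end{theorem}
\begin{IEEEproof}
Let $C$ purify the state, and let $\omega$ be admissible for the left hand side. We apply the chain rule in opposite orders:
\[\begin{split}
 &S(R_1R_2|E)+S(R_1R_2|E')\\
 &\quad=\bigl[S(R_1|E)+S(R_1|E'R_2)\bigr]\\
 &\qquad+\bigl[S(R_2|ER_1)+S(R_2|E')\bigr].
\end{split}\]
The system $CR_2B_2$ purifies $R_1B_1$, and each of $E$ and $E'R_2$ can be produced from it. So the first bracket is at least $2\Gamma(R_1:B_1)$. The second is treated alike, proving Eq.~(\ref{eq:super}). Lemma~\ref{lem:var} with product inputs now gives superadditivity for channels. Subadditivity follows by tensoring extensions.

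Next, purify any admissible $\omega^{REE'}$ by $F$, so that $S(R|E)+S(R|E')=I(R:F|E')$. Apply the recovery map of Eq.~(\ref{eq:FR}) to the shadow $\omega^{RE'}$, followed by the channel $\cD$ of Eq.~(\ref{eq:dual}). This shows
\begin{equation}
 \label{eq:faith}
 \Gamma(R:B)_\psi\ge-\log\max_{\Lambda}F\bigl(\psi^{RB},\Lambda(\psi^{RC})\bigr),
\end{equation}
with $\Lambda$ ranging over channels from $C$ to $B$. If $\Gamma(\cN)=0$, any input $\rho>0$ thus gives $\cN=\Lambda\circ\cN^c$. The other implication is the first example above.
\end{IEEEproof}

\begin{remark}
An isometry $C\hookrightarrow EE'$ yields an admissible $\omega$ with value $\frac12I(R:B|E)$. Hence $\Gamma(R:B)$ is at most the squashed entanglement~\cite{CW}, and so $\Gamma(\cN)\le\min\{Q_E(\cN),E_C(\cN)\}$. In the other direction, $\Gamma$ bounds the private capacity~\cite{SS}. Also
\begin{equation}
 \label{eq:order}
 Q(\cN)\le\Qss(\cN)\le\Gamma(\cN),
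\end{equation}
because $Q(\cT\ox\cS_E)=Q(\cT)$ for degradable $\cT$. The analogue of Eq.~(\ref{eq:super}) for the entanglement of formation, which governs the cost when only classical communication is free, is false~\cite{Hastings}.
\end{remark}

\section{Reverse Shannon theorem}
\label{sec:main}
\begin{theorem}
\label{thm:main}
For every finite-dimensional channel $\cN$, every finite-dimensional state $\psi^{RB}$, and every $0<\epsilon<\thr$,
\begin{align*}
 \lim_{n\to\infty}\frac1n\log K(n,\epsilon|\cN)&=\Gamma(\cN),\\
 \lim_{n\to\infty}\frac1n\log K(n,\epsilon|\psi)&=\Gamma(R:B)_\psi .
\end{align*}
For $\epsilon\ge\thr$, both sizes equal $1$ for all $n$.
\end{theorem}

\begin{corollary}
\label{cor:convert}
Let $\cN$ be degradable, let $\cM$ be any channel that is not anti-degradable, and let $0<\epsilon<\thr$. Let $k_n$ be the largest $k$ such that some channel $\cD\circ(\cN^{\ox n}\ox\cS_E)\circ\cE$ is within $\epsilon$ of $\cM^{\ox k}$. Then
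\[
 \lim_{n\to\infty}\frac{k_n}{n}=\frac{Q(\cN)}{\Gamma(\cM)} .
\]
In particular, degradable channels of positive capacity are reversibly interconvertible at the ratio of their capacities.
\end{corollary}
\begin{IEEEproof}
A degradable channel is its own extension, so $\Gamma(\cN)=Q(\cN)$ by Eq.~(\ref{eq:order}). For the lower bound, run the simulation of $\cM^{\ox k}$ over a capacity-achieving code for $\cN^{\ox n}$~\cite{Devetak}. For the upper bound, replace $\cN^{\ox n}$ by a simulation with error $\delta<\thr-\epsilon$. This gives $K(k_n,\epsilon+\delta|\cM)\le K(n,\delta|\cN)$, and Theorem~\ref{thm:main} applies to both sides.
\end{IEEEproof}

\medskip
For $\cM=\id_2$, this recovers the asymptotic statement of~\cite{MW} for quantum codes.

The direct part combines the normal form with state merging~\cite{HOW}: the register $E'$ travels for free, and $F$ is then merged with it at the cost $S(F|E')$. We use the following one-shot version, proved in the appendix. The smooth entropies are those of~\cite[Def.~5]{MW}.

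\begin{lemma}
\label{lem:merge}
Let $\cT$ be in normal form, $\chi=V\phi$, $0<\delta<1$ and $h=H_{\max}^\delta(F|E')_\chi$. There is a simulation $\widetilde\cT$ of size $\lceil2^h/\delta^2\rceil$ with $F(\cT(\phi),\widetilde\cT(\phi))\ge1-3\delta$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, direct part]
The case $\epsilon\ge\thr$ was the second example. Otherwise, fix a degradable extension $\cT$ of $\cN$ in normal form. The asymptotic equipartition property~\cite{TCR} states that for input $\rho^{\ox n}$ and $n\ge\frac85\log\frac{2}{\delta^2}$,
\begin{equation}
 \label{eq:AEP}
 H_{\max}^\delta(F^n|E'^n)\le nI_c(\rho,\cT)+\gamma\sqrt{n\log\tfrac{2}{\delta^2}},
\end{equation}
where $\gamma$ depends only on $|F|$. With Lemmas~\ref{lem:merge} and~\ref{lem:var}, this proves the upper bound for states.

For channels we use post-selection~\cite{CKR}. Put $g=(n+1)^{|A|^2}$. There is a mixture $\zeta$ of states $\rho^{\ox n}$ such that the diamond norm of any permutation-covariant map is at most $g$ times the trace norm of its output on a purification of $\zeta$. By Carath\'eodory's theorem the mixture needs at most $g$ terms. The smooth max-entropy of a mixture of $g$ states exceeds the largest individual value by at most $\log g$~\cite[Lemma 11]{MW}.

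Apply Lemma~\ref{lem:merge} to $\cT^{\ox n}$ with input $\zeta$ and $\delta=\epsilon^4/(24g^2)$. By Eq.~(\ref{eq:AEP}), the size satisfies
\[
 \log K\le nQ(\cT)+O\bigl(\sqrt{n\log n}\bigr).
\]
The trace norm error on a purification of $\zeta$ is at most $2\sqrt{6\delta}=\epsilon^2/g$. Now let the sender permute her inputs at random and announce the permutation, which the receiver undoes. This makes the simulation covariant. It does not increase the size, nor, as $\zeta$ is permutation invariant, the error just bounded. The diamond norm error is then at most $\epsilon^2$, so $P\le\epsilon$. Finally the receiver converts $\cT$ into $\cN$, and we take the infimum over $\cT$.
\end{IEEEproof}

\section{Pretty strong converse}
\label{sec:converse}
By Eq.~(\ref{eq:statechannel}) and Lemma~\ref{lem:var}, it suffices to prove the converse for states. Fix $\psi$ and $\epsilon<\thr$, and write
\[
 r=|R|,\quad K=K(n,\epsilon|\psi)\le r^n,\quad c=\tfrac14(1-2\epsilon^2).
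\]

For vanishing error, the chain rule of Theorem~\ref{thm:add} and a continuity argument would do. For constant error, one would like to condition on the success of the decoder on $FE'$ and of its mirror image on $FE$. These two events need not commute, and all we get is a pair of vectors with constant overlap, each good for one decoder. We will follow a weighted version of this overlap while the reference is moved, block by block, from one side to the other. In some block it hardly changes, and there a polar decomposition produces a single state that is good for both decoders.

The appropriate meaning of ``good'' is the following. Call an operator $\omega^{R^mE}\ge0$ \emph{$\kappa$-dominated} if $\omega\le\kappa\sigma$ for some shadow $\sigma$ of $\psi^{\ox m}$. Two closure properties will be used.
\begin{enumerate}
\item[(D1)] The property is preserved under channels on $E$, under discarding some of the $R_k$, and under counting some of the $R_k$ as part of $E$. (The channel defining the shadow can prepare those copies of $\psi$ itself.)
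\item[(D2)] If $x$ is an operator from $E$ to any system, then $x\omega x^\dagger$ is $\kappa\|x\|^2$-dominated. (Complete $x/\|x\|$ to a set of Kraus operators.)
\end{enumerate}

We state three lemmas and defer their proofs to the appendix. The first says that additivity survives domination.

\begin{lemma}
\label{lem:robust}
There is a constant $L$, depending only on $\psi$, with the following property. Let $m=\ell^2$ for an integer $\ell$, and let $\kappa\ge1$. Suppose that each of the marginals $\omega^{R^mE}$, $\omega^{R^mE'}$ of a state $\omega$ is within trace norm $\eta$ of a $\kappa$-dominated state. Then
\[\begin{split}
 \frac1m&\bigl[S(R^m|E)_\omega+S(R^m|E')_\omega\bigr]\\
 &\ge2\Gamma(R:B)_\psi-L\sqrt{2\eta+10\sqrt{\kappa/\ell}} .
\end{split}\]
\end{lemma}

The second supplies the two vectors. Its last assertion is what lets us handle side channels of unbounded dimension.

\begin{lemma}
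\label{lem:two}
Let $w=\lceil4Kr^n/c^2\rceil$. There are systems $F,E,E'$ with $|F|=K$, and vectors $\theta,\theta'\in R^nFEE'$ of norm at most $1$, such that $\theta^{R^nE}$ and $\theta'^{R^nE'}$ are $1$-dominated, $|\langle\theta|\theta'\rangle|\ge c$, and
\[
 \|\theta^{FE'}\|\le w^5/|E'|,\qquad\|\theta'^{E'}\|\le w^5/|E'| .
\]
\end{lemma}

\begin{lemma}
\label{lem:polar}
Let $Z=YX^\dagger$ be a square matrix with $\|Z\|_1=1$.

(a) If $U$ is unitary and $\re\tr UZ\ge1-\beta$, then $\bigl\|UZ-|Z|\bigr\|_1$ and $\bigl\|ZU-|Z^\dagger|\bigr\|_1$ are at most $\sqrt{2\beta}$.

(b) For $0<\nu<1$, some state within trace norm $\nu$ of $|Z^\dagger|$ is bounded above by $\frac4\nu\|X\|_2^2\,YY^\dagger$. Some state within $\nu$ of $|Z|$ is bounded above by $\frac4\nu\|Y\|_2^2\,XX^\dagger$.
\end{lemma}

We also recall that $\xi^{XY}\le|X|\,\one\ox\xi^Y$ for $\xi\ge0$. By operator monotonicity, for $0\le s\le\frac12$ and $\beta>0$,
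\begin{equation}
 \label{eq:mono}
 0\le\alpha\le t\beta\quad\Longrightarrow\quad\|\alpha^s\beta^{-s}\|\le t^s .
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, converse]
Fix parameters $\lambda\ge1$, $0<\nu<1$ and $m=\ell^2$. Since $K(n,\epsilon|\psi)$ is non-decreasing in $n$, we may take $n=mN$ with $N$ large. Put $s=\lambda/n<\frac12$. Constants implied by $O(\cdot)$ may depend on $r,\epsilon,\lambda,\nu,m$, but not on $n$, $|E|$ or $|E'|$.

\emph{Step 1: weighted overlaps.} Take $\theta,\theta'$ from Lemma~\ref{lem:two}. Split $R^n$ into blocks $\sR_1,\ldots,\sR_N$ of dimension $D=r^m$. For $0\le i\le N$ let
\[
 E_i=E\sR_1\cdots\sR_i,\qquad E_i'=E'\sR_{i+1}\cdots\sR_N,
\]
and let $T_i=\tr_{E_i}\ket{\theta'}\!\bra{\theta}$, an operator on $FE_i'$. Define positive definite operators $\tau_i$ on $E_i'$ and $\pi_i$ on $FE_i'$ by
\begin{align*}
 \tau_N&=\tfrac12\theta'^{E'}+\tfrac{1}{2|E'|}\one,\\
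 \pi_N&=\tfrac12\theta^{FE'}+\tfrac1{2K}\one^F\ox\tau_N,\\
 \tau_{i-1}&=\tfrac12\theta'^{E'_{i-1}}+\tfrac1{2D}\one^{\sR_i}\ox\tau_i,\\
 \pi_{i-1}&=\tfrac12\theta^{FE'_{i-1}}+\tfrac1{2D}\one^{\sR_i}\ox\pi_i .
\end{align*}
They have trace at most $1$, and $\theta'^{E_i'}\le2\tau_i$, $\theta^{FE_i'}\le2\pi_i$. It follows that $\tr_{\sR_i}\tau_{i-1}\le2\tau_i$ and
\begin{equation}
 \label{eq:compare}
 \tfrac{\tau_i}{2D}\le\tau_{i-1}\le2D\tau_i,\qquad
 \tfrac{\pi_i}{2D}\le\pi_{i-1}\le2D\pi_i .
\end{equation}

The spectra of $|E'|\tau_N$ and $|E'|\pi_N$ lie in $[\frac1{4K},w^5]$, and $(2D)^N\le(2r)^n$. Hence the spectra of all $|E'|\tau_i$ and $|E'|\pi_i$ lie in $[2^{-an},2^{an}]$, where $a$ depends only on $r$ and $\epsilon$. So the operators
\[
 \hat\tau_i=(|E'|\tau_i)^{-s},\qquad\hat\pi_i=(|E'|\pi_i)^{s}
\]
and their inverses have norm at most $b:=2^{a\lambda}$. Set
\[
 Z_i=\hat\tau_iT_i\hat\pi_i=\tau_i^{-s}T_i\pi_i^s,\qquad G_i=\|Z_i\|_1 .
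\]
Since $|\tr T_i|\ge c$, we have $G_i\ge c/b^2$.

\emph{Step 2: the two ends.} From $\tau_N\le2K\pi_N$ and Eq.~(\ref{eq:mono}),
\[
 c\le|\tr T_N|=|\tr\pi_N^{-s}\tau_N^sZ_N|\le(2K)^sG_N .
\]
At the other end, let $\varrho=\theta'^{FE_0'}$, so that $\varrho\le2K\tau_0$. Reading $\theta'$ and $\theta$ as matrices from $E$ to $FE_0'$ gives $T_0=\varrho^{1/2}W$ with $\|W\|_2\le1$. Therefore
\[
 Z_0=(\tau_0^{-s}\varrho^s)\,\varrho^{1/2-s}\,W\,\pi_0^s .
\]
H\"older's inequality with exponents $\infty,\frac{2}{1-2s},2,\frac1s$ yields $G_0\le(2K)^s$.

Thus $G_N/G_0\ge c(2K)^{-2s}$. From now on fix an index $i$ for which
\begin{equation}
 \label{eq:ratio}
 \frac{G_i}{G_{i-1}}\ge\bigl(c(2K)^{-2s}\bigr)^{1/N}\ge1-s\,mq\ln2,
\end{equation}
where
\[
 q:=\frac2n\log(2K)+\frac1\lambda\log\frac1c=O(1).
\]

\emph{Step 3: expansion in $s$.} We have $Z_i=\tr_{\sR_i}uZ_{i-1}v$, with $u=\hat\tau_i\hat\tau_{i-1}^{-1}$ and $v=\hat\pi_{i-1}^{-1}\hat\pi_i$. By Eqs.~(\ref{eq:mono}) and (\ref{eq:compare}), the entire functions $\tau_i^{-z}\tau_{i-1}^z$ and $\pi_{i-1}^{-z}\pi_i^z$ have norm at most $\sqrt{2D}$ for $|z|\le\frac12$. Cauchy's estimates give, in operator norm,
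\begin{align*}
 u&=\one-s(\ln2)H_1+O(s^2),\\
 v&=\one-s(\ln2)H_2+O(s^2),
\end{align*}
where
\[
 H_1=\log\tau_i-\log\tau_{i-1},\quad H_2=\log\pi_{i-1}-\log\pi_i .
\]
Both have norm at most $\log 2D$, by Eq.~(\ref{eq:compare}).

Choose a unitary $U$ on $FE_i'$ with $\tr UZ_i=G_i$, and let $Z=Z_{i-1}/G_{i-1}$. Then
\[\begin{split}
 \frac{G_i}{G_{i-1}}&=\re\tr UZ+O(s^2)\\
 &\quad-s(\ln2)\re\bigl(\tr ZUH_1+\tr UZH_2\bigr).
\end{split}\]
With Eq.~(\ref{eq:ratio}), this forces $\re\tr UZ\ge1-O(s)$. Consider the states $\omega=|Z^\dagger|$ and $\tilde\omega=|Z|$ on $\sR_iFE_i'$. By Lemma~\ref{lem:polar}(a), they are within $O(\sqrt s)$ of $ZU$ and $UZ$, respectively. In particular,
\begin{equation}
 \label{eq:rot}
 \|\tilde\omega-U\omega U^\dagger\|_1=O(\sqrt s).
\end{equation}
Inserting these approximations and $\re\tr UZ\le1$ into the expansion, and using Eq.~(\ref{eq:ratio}) again, we obtain
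\begin{equation}
 \label{eq:first}
 mq\ge\tr\omega H_1+\tr\tilde\omega H_2-O(\sqrt s).
\end{equation}

\emph{Step 4: from $H_1,H_2$ to entropies.} We have $Z=YX^\dagger$, where $Y$ and $X$ are the vectors $\hat\tau_{i-1}\theta'/G_{i-1}$ and $\hat\pi_{i-1}\theta$, read as matrices from $E_{i-1}$ to $\sR_iFE_i'$. Put
\[
 \kappa_0=\frac{4b^6}{\nu c^2},\qquad\kappa=2b^2\kappa_0 .
\]
These constants do not depend on $m$ or $n$. Lemma~\ref{lem:polar}(b) provides states $\omega_1$ and $\tilde\omega_1$, within $\nu$ of $\omega$ and $\tilde\omega$ respectively, such that
\begin{align}
 \omega_1&\le\kappa_0\,\hat\tau_{i-1}\theta'^{\sR_iFE_i'}\hat\tau_{i-1},\label{eq:dom1}\\
 \tilde\omega_1&\le\kappa_0\,\hat\pi_{i-1}\theta^{\sR_iFE_i'}\hat\pi_{i-1}\le\kappa\,\pi_{i-1}.\label{eq:dom2}
\end{align}

Apply monotonicity of the relative entropy under $\tr_{\sR_i}$ to the pair $\omega^{\sR_iE_i'}$, $\tau_{i-1}$. As $\tr_{\sR_i}\tau_{i-1}\le2\tau_i$, this gives
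\[
 \tr\omega H_1\ge S(\sR_i|E_i')_\omega-1 .
\]
By Eq.~(\ref{eq:dom2}), $\tr\tilde\omega_1\log\pi_{i-1}\ge-S(\tilde\omega_1)-\log\kappa$. By $\tr\pi_i\le1$, $-\tr\tilde\omega_1\log\pi_i\ge S(FE_i')_{\tilde\omega_1}$. Together,
\[
 \tr\tilde\omega_1H_2\ge-S(\sR_i|FE_i')_{\tilde\omega_1}-\log\kappa .
\]
Replacing $\tilde\omega_1$ by $\tilde\omega$ on the left costs at most $\nu\log2D$. For large $n$, Eq.~(\ref{eq:rot}) gives $\|\tilde\omega_1-U\omega U^\dagger\|_1\le2\nu$. Since $U$ does not act on $\sR_i$, Eq.~(\ref{eq:AFW}) lets us replace $\tilde\omega_1$ by $\omega$ on the right at a cost of at most $2\nu\log D+3$. If $\widehat E$ purifies $\omega$, then $-S(\sR_i|FE_i')_\omega=S(\sR_i|\widehat E)_\omega$. So for large $n$, Eq.~(\ref{eq:first}) implies
\begin{equation}
 \label{eq:second}
 \begin{split}
 mq&\ge S(\sR_i|\widehat E)_\omega+S(\sR_i|E_i')_\omega\\
 &\quad-3\nu m\log r-\log\kappa-6 .
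 \end{split}
\end{equation}

\emph{Step 5: both marginals are nearly dominated.} Let $\omega_2$ and $\omega_3$ be the normalizations of $u\omega_1u^\dagger$ and $U^\dagger v^\dagger\tilde\omega_1vU$. Recall that $u,v=\one+O(s)$. For large $n$, the two traces are therefore at least $\frac12$, and both states are within $2\nu$ of $\omega$.

By Eq.~(\ref{eq:dom1}),
\[
 \omega_2^{\sR_iE_i'}\le2\kappa_0\,\hat\tau_i\theta'^{\sR_iE_i'}\hat\tau_i .
\]
As $\hat\tau_i$ acts only on $E_i'$, this marginal is $\kappa$-dominated by (D1) and (D2).

By Eq.~(\ref{eq:dom2}), $\omega_3\le2\kappa_0\,y\,\theta^{\sR_iFE_i'}y^\dagger$, where $y=U^\dagger\hat\pi_i$ acts only on $FE_i'$ and $\|y\|\le b$. Consequently $\omega_3$ has a purification $(x\ox y)\ket\theta$, with $x$ acting on $E_{i-1}$ and $\|x\|^2\le2\kappa_0$. Its marginal on $\sR_iE_{i-1}$ is at most $b^2x\,\theta^{\sR_iE_{i-1}}x^\dagger$, and so is $\kappa$-dominated. By Uhlmann's theorem and Eq.~(\ref{eq:PD}), we can choose $\widehat E\supset E_{i-1}$ and the purification of $\omega$ within trace norm $2\sqrt{2\nu}$ of that of $\omega_3$.

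Lemma~\ref{lem:robust} now applies with $\eta=3\sqrt\nu$, and Eq.~(\ref{eq:second}) becomes
\[\begin{split}
 \frac2n\log(2K)&\ge2\Gamma(R:B)_\psi-L\sqrt{6\sqrt\nu+10\sqrt{\kappa/\ell}}\\
 &\quad-3\nu\log r-\frac{\log\kappa+6}{\ell^2}-\frac1\lambda\log\frac1c
\end{split}\]
for all large multiples $n$ of $m$. To finish, let $n\to\infty$, $\ell\to\infty$, $\nu\to0$ and $\lambda\to\infty$, in this order.
\end{IEEEproof}

\section{Irreversibility for qubit channels}
\label{sec:qubit}
Call $\cN$ \emph{reversible} if $\Qss(\cN)=\Gamma(\cN)$, that is, if all the qubits spent on simulating it can be recovered by coding.

\begin{theorem}
\label{thm:qubit}
A channel with a qubit input and any finite-dimensional output is reversible if and only if it is degradable or anti-degradable.
\end{theorem}

With Theorem~\ref{thm:add} and Eq.~(\ref{eq:order}), this limits the method of degradable extensions.

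\begin{corollary}
If $\cN$ has a qubit input and is neither degradable nor anti-degradable, there is a $\delta>0$ such that, for all $n$, every degradable extension $\cT$ of $\cN^{\ox n}$ satisfies
\[
 \tfrac1nQ(\cT)\ge\Qss(\cN)+\delta\ge Q(\cN)+\delta .
\]
\altqed
\end{corollary}

An instance is the depolarizing channel with Pauli error probability $0<p<\frac14$, which is neither degradable nor anti-degradable~\cite{CRS,Bruss}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:qubit}]
We have seen that $Q=\Gamma$ for degradable and for anti-degradable channels. Suppose now that $\cN$ is reversible and not anti-degradable, so that $\Gamma:=\Gamma(\cN)>0$. We show that $\cN$ is degradable.

By~\cite{SSW}, $\Qss(\cN)$ is the supremum of the coherent information of $\cN\ox\cS_Z$ over systems $Z$ and inputs. Choose inputs $\rho_k$ on $A\ox\Sym^2(Z)$ approaching this supremum, and extensions $\cT_k$ in normal form with $Q(\cT_k)\to\Gamma$. The auxiliary systems depend on $k$. By data processing and Eq.~(\ref{eq:Ic}),
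\begin{equation}
 \label{eq:squeeze}
 \begin{split}
 S(B|Z)-S(C|Z)&=I_c(\rho_k,\cN\ox\cS_Z)\\
 &\le S(F|E'Z)\\
 &=I_c(\rho_k^A,\cT_k)-I(Z:F|E').
 \end{split}
\end{equation}
Hence $I_c(\rho_k^A,\cT_k)\to\Gamma$ and $I(Z:F|E')\to0$. By Eq.~(\ref{eq:FR}), there are channels $\cR_k$ such that the maps $\Xi_k=\cT_k-\cR_k\circ\tr_F\circ\,\cT_k$ satisfy $\|\Xi_k(\rho_k^{ZA})\|_1\to0$.

We claim that $\Omega_k=\rho_k^{ZA}-\rho_k^Z\ox\rho_k^A$ tends to $0$ in trace norm. Suppose not, and expand $\Omega_k$ in the Pauli matrices on $A$. Along a subsequence we then find Hermitian contractions $O_k$ on $Z$ such that the traceless operators $H_k=\tr_ZO_k\Omega_k$ have $\|H_k\|_1\ge\delta>0$. Both $\Xi_k(\rho_k^A)$ and $\Xi_k(H_k)$ tend to $0$ in trace norm.

The line $\rho_k^A+tH_k$ meets the Bloch ball in a segment on which $|t|\le2/\delta$. Its endpoints $\phi_0,\phi_1$ are pure, and $\|\Xi_k(\phi_x)\|_1\to0$ by linearity. Write $\rho_k^A$ as their mixture, with classical label $X$. Since $S(F|E')=0$ on pure inputs,
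\[
 I_c(\rho_k^A,\cT_k)=I(X:F|E')=S(X|E')-S(X|FE').
\]
Applying $\cR_k$ to $E'$ cannot decrease $S(X|E')$, and it reproduces the state on $XFE'$ with vanishing error. By Eq.~(\ref{eq:AFW}) with $|X|=2$, the right hand side tends to $0$. This contradicts $\Gamma>0$ and proves the claim.

Pass to a subsequence with $\rho_k^A\to\rho$. The claim and Eq.~(\ref{eq:AFW}), applied to the left hand side of Eq.~(\ref{eq:squeeze}), give $I_c(\rho,\cN)=\Gamma>0$. So $\rho$ is not pure, which for a qubit means $\rho>0$.

Feed a purification of $\rho$ into $\cT_k$, and dilate the post-processing to an isometry $FE'\hookrightarrow BG$. In the resulting pure state on $RBGE$,
\[\begin{split}
 I(R:G|E)=I(R:G|B)&=I_c(\rho,\cT_k)-I_c(\rho,\cN)\\
 &\le Q(\cT_k)-\Gamma\to0 .
\end{split}\]
Now compose channels
\[
 B\longrightarrow BG\longrightarrow E\longrightarrow GE\longrightarrow C .
\]
The first and third are the recovery maps of Eq.~(\ref{eq:FR}). The second is exact because $\cT_k$ is degradable, and the fourth because $GE$ purifies $\psi^{RB}$. The composition takes $\psi^{RB}$ to $\psi^{RC}$ with vanishing error. By compactness some channel does so exactly, and since $\rho>0$, it degrades $\cN$ to $\cN^c$.
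\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}
With free symmetric side channels, the cost of every finite-dimensional channel and bipartite state is given by an additive single-letter formula, and we have determined the rate at every fixed positive error. Degradable channels cost exactly their capacity. Among channels with a qubit input, only they and the anti-degradable ones are reversible.

Several questions remain. We have no bound on the dimension of a near-optimal extension; for $\Qss$, the supremum is known not to be attained in general~\cite{Iyer}. Our converse does not identify the second-order term. The gap in Theorem~\ref{thm:qubit} comes from a compactness argument, and we do not know its size for the depolarizing channel. That proof also uses the geometry of the Bloch ball, so it leaves the reversible channels with larger inputs undetermined.

\medskip
{\bf Note on related work.}
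The direct part uses known tools, namely the normal form of~\cite{MW}, state merging, and post-selection as in~\cite{BCR}. The proof of Theorem~\ref{thm:add} is modelled on the additivity proofs in~\cite{CW,SSW}. The maximum in Eq.~(\ref{eq:faith}) is, up to squaring, the unextendible fidelity of~\cite{WWW}. That a single degradable extension of zero capacity forces anti-degradability is observed in~\cite{Lin}. A gap between $Q$ and every degradable extension follows whenever the private capacity exceeds $Q$, an argument used in~\cite{Local}; Theorem~\ref{thm:qubit} needs no such hypothesis and concerns the larger quantity $\Qss$. A classical relative of $\Gamma(R:B)$ is the unique information of~\cite{BROJA}.

In the converse, the threshold comes from exchange symmetry, as it does in~\cite{MW}. Exponential weights in strong converses go back to Arimoto~\cite{Arimoto}, and tilted quantum states are central to~\cite{CT}. The proof of Lemma~\ref{lem:two} uses the familiar devices of slicing and flattening a spectrum~\cite{BCR,AJ}.

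\appendix[Proofs of the lemmas]

\begin{IEEEproof}[Proof of Lemma~\ref{lem:merge}]
Let $K=\lceil2^h/\delta^2\rceil$. We may assume $K<f:=|F|$. Let $\Pi$ be a uniformly random projector of rank $K$ on $F$, and put $M=\frac fK\Pi$, $Y=M-\one$. Unitary invariance and $\tr Y=0$ give $\EE Y=0$ and
\[
 \EE\,Y\ox Y=t\Bigl(\SWAP-\frac{\one}{f}\Bigr),\quad t=\frac{f(f-K)}{K(f^2-1)}\le\frac1K .
\]
By Carath\'eodory's theorem, a finite ensemble $\{p_x,M_x\}$ has the same two moments.

Write $Z=RE$. By the duality of smooth entropies, there are a sub-normalized $\chi'^{FZ}$ and a state $\sigma^Z$ with $\|\chi'-\chi^{FZ}\|_1\le2\delta$ and $\chi'\le2^h\one\ox\sigma$. Let $\xi=\sigma^{-1/4}\chi'\sigma^{-1/4}$, so that $\tr\xi^2\le2^h$. By H\"older's inequality,
\[
 \bigl(\EE\|\tr_FY\chi'\|_1\bigr)^2\le\EE\|\tr_FY\xi\|_2^2\le t\tr\xi^2\le\delta^2 .
\]
Put $\ket{\chi_x}=\sqrt{M_x}\ket\chi$. Since $\{p_xM_x\}$ is a measurement, the triangle inequality gives $\EE\|\chi_x^Z-\chi^Z\|_1\le5\delta$.

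The sender applies $V$, puts $EE'$ into the side channel, and measures $F$ with Kraus operators $\sqrt{p_xM_x}$. She announces $x$ and sends the $K$-dimensional range of $M_x$ noiselessly. By Uhlmann's theorem and the Powers--St{\o}rmer inequality, the receiver has a unitary $U_x$ on $FE'$ with
\[
 \bra\chi U_x\ket{\chi_x}\ge\tfrac12\bigl(1+\|\chi_x\|^2-\|\chi_x^Z-\chi^Z\|_1\bigr).
\]
The average of the right hand side is at least $1-3\delta$. By Jensen's inequality, so is the fidelity of the output with $\chi$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Lemma~\ref{lem:robust}]
For a state $\omega^{RE}$ with one copy of $R$, let $\Delta(R|E)_\omega$ be its trace norm distance from the shadows of $\psi$. We prove two claims. First, for a suitable $L$ and all states $\omega^{REE'}$,
\begin{equation}
 \label{eq:stab}
 \begin{split}
 S(R|E)&+S(R|E')\ge2\Gamma(R:B)_\psi\\
 &\qquad-L\sqrt{\Delta(R|E)+\Delta(R|E')}.
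 \end{split}
\end{equation}
Second, for every $\kappa$-dominated state $\omega^{R^mE}$,
\begin{equation}
 \label{eq:local}
 \frac1m\sum_{k=1}^m\Delta(R_k|ER_{<k})\le5\sqrt{\kappa/\ell}.
\end{equation}
These imply the lemma. Indeed, $S(R^m|E)+S(R^m|E')$ equals
\[
 \sum_k\bigl[S(R_k|ER_{<k})+S(R_k|E'R_{>k})\bigr].
\]
Apply Eq.~(\ref{eq:stab}) to each term, and use concavity of the square root. Then apply Eq.~(\ref{eq:local}) to the two nearby dominated states, in reverse order for $E'$. Passing to these states changes each $\Delta$ by at most $\eta$.

\emph{Proof of Eq.~(\ref{eq:stab}).} Let $\delta=\Delta(R|E)+\Delta(R|E')$. Symmetrizing a purification preserves the left hand side. So we may assume that $\omega$ is invariant under $E\leftrightarrow E'$, and that $\|\sigma-\omega^{RE}\|_1\le\delta$ for a shadow $\sigma$. Expand
\[
 \sigma-\omega^{RE}=\sum_{j=1}^{r^2}A_j\ox X_j
\]
in a Hilbert--Schmidt orthonormal Hermitian basis $A_j$. Then $\|A_j\|\le1$ and $\|X_j\|_1\le\delta$. Let $\mu$ be the least eigenvalue of $\psi^R$, and put $\tau=\frac1\mu\sum_j|X_j|$, with trace $t\le r^2\delta/\mu$. In terms of the positive and negative parts $X_j^\pm$,
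\[
 \sigma-\omega^{RE}+\psi^R\ox\tau=\sum_{j,\pm}\Bigl(\frac{\psi^R}{\mu}\pm A_j\Bigr)\ox X_j^\pm .
\]
This operator is positive and separable, with trace $t$, so it has a symmetric extension $\Sigma^{REE'}\ge0$. Both marginals of the state $(\omega+\Sigma)/(1+t)$ equal $(\sigma+\psi^R\ox\tau)/(1+t)$, which is a shadow. This state is therefore admissible for $\Gamma(R:B)_\psi$. It lies within $\min\{2,2t\}$ of $\omega$, and Eq.~(\ref{eq:AFW}) gives the claim, with $L$ depending only on $r$ and $\mu$.

\emph{Proof of Eq.~(\ref{eq:local}).} Let $\omega\le\kappa\sigma$ for a shadow $\sigma$. Write $\omega_k,\sigma_k$ for the marginals on $ER_{\le k}$. The fidelities $f_k=F(\omega_k,\sigma_k)$ are non-increasing in $k$. Cut $\{1,\ldots,m\}$ into $\ell$ intervals $(i,j]$ of length $\ell$, and consider one of them. The operator (cf.~\cite{FC})
\[
 M=\sigma_i^{-1/2}\bigl(\sigma_i^{1/2}\omega_i\sigma_i^{1/2}\bigr)^{1/2}\sigma_i^{-1/2},
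\]
with inverses taken on the support, satisfies $0\le M\le\sqrt\kappa$ and $M\sigma_iM=\omega_i$. Also $\tr M\sigma_i=\tr M^{-1}\omega_i=f_i$. For purifications of $\sigma_j$ and $\omega_j$ with inner product $f_j$,
\[
 \bigl\|M^{1/2}\ket{\sigma_j}-M^{-1/2}\ket{\omega_j}\bigr\|^2=2(f_i-f_j).
\]
Multiplying the vector by $M^{1/2}$, we find for $i<k\le j$ that
\begin{equation}
 \label{eq:filter}
 \|M\sigma_kM-\omega_k\|_1\le2\sqrt{2\sqrt\kappa\,(f_i-f_j)} .
\end{equation}
The differences $f_i-f_j$ sum to at most $1$ over the intervals. So this bound averages to at most $3\sqrt{\kappa/\ell}$.

It remains to compare $M\sigma_kM$ with a shadow. The state $M\sigma_jM$ arises from $(\psi^{RC})^{\ox\ell}$ by a completely positive map $\Xi$ from $C_{i+1}\cdots C_j$ to $ER_{\le i}$. The operator $O=\Xi^*(\one)$ satisfies $0\le O\le\kappa$ and has expectation $1$ in $(\psi^C)^{\ox\ell}$. Likewise $M\sigma_kM=\Xi_k(\psi^{R_kC_k})$ for a completely positive map $\Xi_k$ from $C_k$ to $ER_{<k}$. Here $O_k=\Xi_k^*(\one)$ is the partial expectation of $O$ over the other $\ell-1$ systems.

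For the inner product $\langle X,Y\rangle=\tr(\psi^C)^{\ox\ell}X^\dagger Y$, the operators $O_k-\one$ are mutually orthogonal, and $\langle O_k-\one,O\rangle=\langle O_k-\one,O_k-\one\rangle$. Bessel's inequality gives
\[
 \sum_{i<k\le j}\bigl\|(O_k-\one)\ket\psi\bigr\|^2\le\langle O,O\rangle\le\kappa .
\]
Write $\Xi_k=\Lambda_k(O_k^{1/2}\cdot O_k^{1/2})$ with a channel $\Lambda_k$. Since $|\sqrt x-1|\le|x-1|$,
\[
 \|M\sigma_kM-\Lambda_k(\psi^{R_kC_k})\|_1\le2\bigl\|(O_k-\one)\ket\psi\bigr\| .
\]
This averages over the interval to at most $2\sqrt{\kappa/\ell}$. Adding the average of Eq.~(\ref{eq:filter}) proves Eq.~(\ref{eq:local}).
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Lemma~\ref{lem:two}]
Take an optimal preparation, starting from a unit vector $\chi\in R^n\ox F\ox\Sym^2(E)$. Dilate its decoder to $W:FE'\hookrightarrow B^nG$, with $G$ large. By Uhlmann's theorem, $(\psi^{RB})^{\ox n}$ has a purification $\vartheta\in R^nB^nGE$ whose overlap with $W\chi$ is at least $\sqrt{1-\epsilon^2}$. Put $\theta_0=W^\dagger\vartheta$ and $\theta_0'=\SWAP_{EE'}\theta_0$.

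Then $\theta_0^{R^nE}\le\vartheta^{R^nE}$, which is a shadow. So $\theta_0^{R^nE}$ and $\theta_0'^{R^nE'}$ are $1$-dominated. As $\chi$ is symmetric, $\SWAP\ge2\ket\chi\!\bra\chi-\one$, whence
\[
 \langle\theta_0'|\theta_0\rangle\ge2(1-\epsilon^2)-1=4c .
\]

We now flatten the spectra. For $x=0,\ldots,J$, let $\Pi_x$ be the spectral projector of $\theta_0^E$ for the interval $(w^{-x-1},w^{-x}]$, with $J$ large enough to cover the support. Let $\Pi_x'$ be its copy on $E'$, and $p_x=\|\Pi_x\theta_0\|^2$. Then
\[
 \langle\theta_0'|\theta_0\rangle=\sum_{x,y}\langle\Pi'_y\theta_0'|\Pi_x\theta_0\rangle .
\]
Read vectors as matrices across the cut $E:R^nFE'$. The matrix $\Pi_x\theta_0$ has rank at most $p_xw^{x+1}$, hence trace norm at most $p_xw^{(x+1)/2}$. The vector $\sum_{y\ge x+2}\Pi'_y\theta_0'$ has $E'$-marginal at most $w^{-x-2}$, hence operator norm at most $(Kr^nw^{-x-2})^{1/2}$.

The terms with $y\ge x+2$ thus sum to at most $\sqrt{Kr^n/w}\le c/2$ in modulus. By symmetry, so do those with $x\ge y+2$. Therefore, for some $e\in\{-1,0,1\}$, the terms with $y=x+e$ have a sum of modulus at least $c$.

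For $-1\le x\le J+1$, let $\Phi_x$ be maximally entangled states of Schmidt rank $w^{J+1-x}$, with mutually orthogonal local supports. Define
\[
 \theta=\sum_x\Pi_x\theta_0\ox\Phi_x,\qquad\theta'=\sum_y\Pi'_y\theta_0'\ox\Phi_{y-e},
\]
and count one new register as part of $E$ and the other as part of $E'$. Then $|\langle\theta|\theta'\rangle|\ge c$. The marginal $\theta^{R^nE}$ results from $\theta_0^{R^nE}$ by measuring $x$ and appending a maximally mixed state that depends on $x$. It is $1$-dominated by (D1), and the same holds for $\theta'^{R^nE'}$.

The non-zero eigenvalues of $\theta^E$ and $\theta'^{E'}$ lie in $(w^{-J-3},w^{-J}]$. So do those of $\theta^{R^nFE'}$, which are the same as those of $\theta^E$. Hence $\|\theta^{FE'}\|\le r^nw^{-J}\le w^{1-J}$. Moreover, the supports of $\theta^{E'}$ and $\theta'^{E'}$ span a space of dimension at most $2Kr^nw^{J+3}\le w^{J+4}$. Restricting $E'$ to this space preserves domination by (D2), and gives the stated norm bounds.
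\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Lemma~\ref{lem:polar}]
(a) Write $Z=W|Z|$ with $W$ unitary. Then
\[
 \bigl\|(UW-\one)|Z|^{1/2}\bigr\|_2^2=2-2\re\tr UZ\le2\beta,
\]
and the Cauchy--Schwarz inequality gives the first bound. For the second, apply the first to $Z^\dagger$ and $U^\dagger$.

(b) Let $\omega=|Z^\dagger|$ and $\varrho=YY^\dagger$. The support of $\varrho$ contains that of $\omega$. For $M=\varrho^{-1/2}\omega\varrho^{-1/2}$,
\[
 \tr\varrho M^2=\tr\varrho^{-1}YX^\dagger XY^\dagger\le\|X\|_2^2 .
\]
Obtain $M_0$ from $M$ by replacing all eigenvalues above $t=2\|X\|_2^2/\nu$ with $0$, and put $\omega_0=\varrho^{1/2}M_0\varrho^{1/2}$. Then $\omega_0\le\omega$ and $\omega_0\le t\varrho$. Furthermore $\tr(\omega-\omega_0)\le\frac1t\tr\varrho M^2\le\frac\nu2$. The normalization of $\omega_0$ is therefore within $\nu$ of $\omega$ and bounded above by $2t\varrho$. For $|Z|$, exchange $X$ and $Y$.
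\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{BSST} C. H. Bennett, P. W. Shor, J. A. Smolin and A. V. Thapliyal, ``Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem,'' \emph{IEEE Trans. Inf. Theory} 48, 2002.
\bibitem{QRST} C. H. Bennett, I. Devetak, A. W. Harrow, P. W. Shor and A. Winter, ``Quantum reverse Shannon theorem,'' arXiv:0912.5537.
\bibitem{BCR} M. Berta, M. Christandl and R. Renner, ``The quantum reverse Shannon theorem based on one-shot information theory,'' \emph{Commun. Math. Phys.} 306, 2011.
\bibitem{BBCW} M. Berta, F. G. S. L. Brand\~ao, M. Christandl and S. Wehner, ``Entanglement cost of quantum channels,'' arXiv:1108.5357.
\bibitem{MW} C. Morgan and A. Winter, ```Pretty strong' converse for the quantum capacity of degradable channels,'' \emph{IEEE Trans. Inf. Theory} 60, 2014; arXiv:1301.4927.
\bibitem{Kondra} T. V. Kondra, R. Brinster, H. Kampermann, D. Bru\ss{} and N. Wyderka, ``Sharp quantum capacity thresholds: exponential strong converses for degradable and antidegradable channels,'' arXiv:2608.01308.
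\bibitem{CT} H.-C. Cheng and M. Tomamichel, ``No information transmission through quantum channels above capacity,'' arXiv:2609.08998.
\bibitem{BT} S. Beigi and M. Tomamichel, ``Strong converses for quantum channel capacities from blowing-up lemmata,'' arXiv:2609.11771.
\bibitem{SSW} G. Smith, J. A. Smolin and A. Winter, ``The quantum capacity with symmetric side channels,'' \emph{IEEE Trans. Inf. Theory} 54, 2008.
\bibitem{BO} F. G. S. L. Brand\~ao and J. Oppenheim, ``Public quantum communication and superactivation,'' arXiv:1005.1975.
\bibitem{SS} G. Smith and J. A. Smolin, ``Additive extensions of a quantum channel,'' arXiv:0712.2471.
\bibitem{FKG} M. Fanizza, F. Kianvash and V. Giovannetti, ``Quantum flags and new bounds on the quantum capacity of the depolarizing channel,'' \emph{Phys. Rev. Lett.} 125, 2020.
\bibitem{Mele} F. A. Mele, G. Catalano, M. Fanizza, V. Giovannetti and L. Lami, ``Bosonic quantum communication beyond the thermal threshold,'' arXiv:2607.27449.
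\bibitem{Lin} M. Lin, ``Tighter bounds on the quantum capacity of the additive Gaussian noise channel,'' arXiv:2612.04887.
\bibitem{AFW} A. Winter, ``Tight uniform continuity bounds for quantum entropies,'' \emph{Commun. Math. Phys.} 347, 2016.
\bibitem{FR} O. Fawzi and R. Renner, ``Quantum conditional mutual information and approximate Markov chains,'' \emph{Commun. Math. Phys.} 340, 2015.
\bibitem{DS} I. Devetak and P. W. Shor, ``The capacity of a quantum channel for simultaneous transmission of classical and quantum information,'' \emph{Commun. Math. Phys.} 256, 2005.
\bibitem{CW} M. Christandl and A. Winter, ```Squashed entanglement': an additive entanglement measure,'' \emph{J. Math. Phys.} 45, 2004.
\bibitem{Hastings} M. B. Hastings, ``Superadditivity of communication capacity using entangled inputs,'' \emph{Nature Physics} 5, 2009; with P. W. Shor, ``Equivalence of additivity questions in quantum information theory,'' \emph{Commun. Math. Phys.} 246, 2004.
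\bibitem{Devetak} I. Devetak, ``The private classical capacity and quantum capacity of a quantum channel,'' \emph{IEEE Trans. Inf. Theory} 51, 2005.
\bibitem{HOW} M. Horodecki, J. Oppenheim and A. Winter, ``Quantum state merging and negative information,'' \emph{Commun. Math. Phys.} 269, 2007.
\bibitem{TCR} M. Tomamichel, R. Colbeck and R. Renner, ``A fully quantum asymptotic equipartition property,'' \emph{IEEE Trans. Inf. Theory} 55, 2009.
\bibitem{CKR} M. Christandl, R. K\"onig and R. Renner, ``Postselection technique for quantum channels with applications to quantum cryptography,'' \emph{Phys. Rev. Lett.} 102, 2009.
\bibitem{CRS} T. S. Cubitt, M. B. Ruskai and G. Smith, ``The structure of degradable quantum channels,'' \emph{J. Math. Phys.} 49, 2008.
\bibitem{Bruss} D. Bru\ss{} et al., ``Optimal universal and state-dependent quantum cloning,'' \emph{Phys. Rev. A} 57, 1998.
\bibitem{Iyer} S. Iyer, S. Ghosal, R. G. Ahmed, A. Meiburg and G. Smith, ``Symmetric-side channels, Fisher informations and dimensionality,'' arXiv:2612.21041.
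\bibitem{WWW} K. Wang, X. Wang and M. M. Wilde, ``Quantifying the unextendibility of entanglement,'' arXiv:1911.07433.
\bibitem{Local} ``Single-letter quantum capacity and the limits of local analysis,'' arXiv:2612.25093.
\bibitem{BROJA} N. Bertschinger, J. Rauh, E. Olbrich, J. Jost and N. Ay, ``Quantifying unique information,'' \emph{Entropy} 16, 2014.
\bibitem{Arimoto} S. Arimoto, ``On the converse to the coding theorem for discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory} 19, 1973.
\bibitem{AJ} A. Anshu and R. Jain, ``Efficient methods for one-shot quantum communication,'' \emph{npj Quantum Inf.} 8, 2022.
\bibitem{FC} C. A. Fuchs and C. M. Caves, ``Mathematical techniques for quantum communication theory,'' \emph{Open Syst. Inf. Dyn.} 3, 1995.
\end{thebibliography}

\end{document}
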